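# Lopsided Cuts from Tightened Rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof that the two lopsided cuts of Balas and Qualizza are valid for a simplex tableau row whose basic variable is 0-1 and has a fractional value. The Right cut is the source row after ordinary coefficient tightening, written in the nonbasic variables. The Left cut is the Right cut of the complemented row. The proof uses neither monoidal strengthening nor the validity of the Gomory Mixed Integer (GMI) cut. It also shows that both inequalities are split cuts for the row together with the bounds on its variables.

## 1 Introduction

Consider the mixed integer set defined by one row of a simplex tableau,

$$
\begin{array}{l}
x_k+\sum_{j\in J}a_jx_j=f,\\[2pt]
x_k\in\{0,1\},\qquad x_j\ge 0,\ j\in J,\qquad x_j\in\mathbb Z,\ j\in J_1\subseteq J,
\end{array}
\tag{1}
$$

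where $J$ indexes the nonbasic variables and $0<f<1$. Balas and Qualizza [2, Theorem 2.1], who write $a_{kj}$ and $a_{k0}$ for our $a_j$ and $f$, found two inequalities valid for (1), called the Right and Left *lopsided cuts* (see also [3]). Unlike the GMI cut, these can have negative coefficients.

The proof in [2] starts from $(x_k\le0)\vee(x_k\ge1)$ and replicates one of its terms, with a number of copies computed from the row. It then applies the monoidal strengthening theorem of Balas and Jeroslow [1], choosing a monoid element for each integer variable.

The shortest earlier route we know is implicit in Serrano [8, Section 5], whose exposition draws on Wiese [9, Section 4.2.3]. There, the terms of a disjunction may be shifted according to any integer vector that is zero or has a positive entry [8, Lemma 8 and Remark 11]. Using multiples of $(-L,1)$, with $L$ large, avoids the replication. One still has to validate the shifted disjunction, choose $L$, and extract a cut by taking coefficientwise maxima over the terms. In related work, Fukasawa and Günlük [5] obtain negative cut coefficients from the nonnegativity of basic variables, and Yıldız and Cornuéjols [10] characterize minimal cut-generating functions when that nonnegativity is retained.

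Our observation is that there is no need to strengthen a disjunctive cut. Read the equation in (1) as a $\ge$ inequality, delete its negative terms, and lower to $f$ every coefficient of an integer variable that exceeds $f$, *including the coefficient of $x_k$*. After $x_k$ is eliminated, the result is exactly the Right lopsided cut.

The ingredients are classical. Lowering coefficients to the right-hand side is known as coefficient tightening, or saturation ([4]; see [7, Section 2.3]). Like [8, Lemma 8], it rests on the fact that a positive integer is at least 1. Eliminating $x_k$ is also how one passes from a mixed integer rounding inequality to the GMI cut [6]. Our contribution is the identification of the lopsided cuts with tightened rows, and the resulting proof. We have not seen this identification elsewhere, though we were unable to consult the full texts of [3], [9] and [10].

The next section gives the proof, which relies on none of the results cited above.

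## 2 Lopsided cuts

**Theorem 2.1** (Balas and Qualizza [2]). *Every solution of (1) satisfies $\sum_{j\in J}\alpha_j^+x_j\ge1$ and $\sum_{j\in J}\alpha_j^-x_j\ge1$, where*

$$
\alpha_j^+:=\begin{cases}
\frac{1-a_j}{1-f} & j\in J_1,\ a_j>1\\[4pt]
\min\left\{\frac{a_j-\lfloor a_j\rfloor}{f},\frac{\lceil a_j\rceil-a_j}{1-f}\right\} & j\in J_1,\ f-1\le a_j\le1\\[4pt]
\max\left\{\frac{a_j}{f},\frac{-a_j}{1-f}\right\} & \text{otherwise}
\end{cases}
\tag{2}
$$

*and*

$$
\alpha_j^-:=\begin{cases}
\frac{1+a_j}{f} & j\in J_1,\ a_j<-1\\[4pt]
\min\left\{\frac{a_j-\lfloor a_j\rfloor}{f},\frac{\lceil a_j\rceil-a_j}{1-f}\right\} & j\in J_1,\ -1\le a_j\le f\\[4pt]
\max\left\{\frac{a_j}{f},\frac{-a_j}{1-f}\right\} & \text{otherwise.}
\end{cases}
\tag{3}
$$

*Proof.* Let $S:=\{j\in J_1:a_j>f\}$ and $T:=\{j\in J\setminus S:a_j>0\}$. Every solution of (1) satisfies

$$
\Big(x_k+\sum_{j\in S}x_j\Big)+\sum_{j\in T}\frac{a_j}{f}\,x_j\ \ge\ 1.
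\tag{4}
$$

Indeed, all terms are nonnegative and the quantity in parentheses is an integer. If it is positive, we are done. If it is zero, each of its terms vanishes, and (1) gives $\sum_{j\in T}a_jx_j\ge f$.

Subtracting the equation in (1) from (4) and dividing by $1-f$ yields

$$
\sum_{j\in S}\frac{1-a_j}{1-f}\,x_j+\sum_{j\in T}\frac{a_j}{f}\,x_j+\sum_{j\in J:\,a_j\le0}\frac{-a_j}{1-f}\,x_j\ \ge\ 1.
\tag{5}
$$

These are the coefficients (2). For the first and third lines of (2) this is immediate. In the second line, both coefficients are 0 if $a_j\in\{0,1\}$. Otherwise one term of the minimum is at most 1 and the other is at least 1. So the minimum equals $\frac{-a_j}{1-f}$ on $[f-1,0)$, $\frac{a_j}{f}$ on $(0,f]$, and $\frac{1-a_j}{1-f}$ on $(f,1)$, as in (5).

Finally, the row $(1-x_k)+\sum_{j\in J}(-a_j)x_j=1-f$ is again of the form (1), and replacing $(a_j,f)$ by $(-a_j,1-f)$ turns (2) into (3). □

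Let $P$ be the linear relaxation of (1), given by the equation and the bounds $0\le x_k\le1$ and $x_j\ge0$, $j\in J$. Recall that an inequality is a *split cut* for $P$ if it holds on both $P\cap\{z\le0\}$ and $P\cap\{z\ge1\}$, for some affine function $z$ of the integer variables with integer coefficients and constant term.

**Corollary 2.2.** *The Right and Left lopsided cuts are split cuts for $P$, obtained respectively from*

$$
z^+:=x_k+\sum_{j\in J_1:\,a_j>f}x_j
\qquad\text{and}\qquad
z^-:=1-x_k+\sum_{j\in J_1:\,a_j<f-1}x_j.
$$

*Proof.* On $P$ we have $z^+\ge0$, and the proof of (4) used integrality only to conclude that $z^+=0$ or $z^+\ge1$. Complementing the row turns $z^+$ into $z^-$. □

**Example.** The row used as an illustration in [2] is

$$
x_k+1.5x_1-0.3x_2-0.4x_3-0.6x_4+4.3x_5+0.1x_6=0.2,
\tag{6}
$$

with $J=J_1=\{1,\dots,6\}$. Here $S=\{1,5\}$ and $T=\{6\}$, so (4) reads

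$$
x_k+x_1+x_5+0.5x_6\ge1.
\tag{7}
$$

In words, if $x_k$, $x_1$ and $x_5$ all vanish, then $x_6\ge2$. Subtracting (6) and dividing by $0.8$ gives

$$
-0.625x_1+0.375x_2+0.5x_3+0.75x_4-4.125x_5+0.5x_6\ge1,
\tag{8}
$$

which is inequality (18) of [2]. Its negative coefficients come entirely from the elimination of $x_k$.

## 3 Practical considerations

The derivation has two consequences for generating the cuts.

1. *Each cut needs only one bound on $x_k$.* The proof of (5) applies unchanged to any nonnegative integer variable $x_k$, still assuming $0<f<1$. Likewise, the Left cut holds for any integer variable $x_k\le1$. The remaining bound cannot be dropped: the integer point with $x_k=-1$, $x_1=x_2=1$ and $x_3=\dots=x_6=0$ satisfies (6) and violates (8).

2. *The Right cut can be added in the form (4).* Given the row, (4) and (5) are equivalent. Form (4) requires no floors or ceilings, and it involves only $x_k$ and the variables with $a_j>0$. In the example, (7) has four nonzero coefficients while (8) has six. The corresponding form of the Left cut involves only $x_k$ and the variables with $a_j<0$.

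For computational results on the strength of these cuts we refer to [2].

## 4 Conclusions

For a tableau row with a fractional 0-1 basic variable, the two lopsided cuts are the results of coefficient tightening applied to the row and to its complement. Their validity follows from asking whether one nonnegative integer is zero, and then subtracting the row. This proves the theorem of Balas and Qualizza in full, with no replicated or shifted disjunction, no monoid and no large auxiliary constant.
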